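# The Limit Accuracy of the Reduced Gradient in Bound-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bound-constrained solvers often stop when the maximum norm of the reduced gradient is small, and they can work only with representable points. If these points form a grid of spacing at most $h$ and the gradient is $L$-Lipschitz, some grid point has reduced gradient at most $Lh/2$, whatever the dimension $n$. We show that no method comes near this value quickly. On a uniform grid with at least $2\log_2 n+3$ points per side, every randomized method using $T\ge2$ evaluations leaves a reduced gradient $\Omega(Lh(1+\log n/\log T))$ on some strongly convex problem with condition number at most 2, even if all derivatives are exact. Hence the accuracy $\tau Lh$ costs $n^{\Omega(1/\tau)}$ evaluations. For every finite condition number $\kappa\ge2$, a deterministic accelerated method matches the bound up to a constant factor, once $T$ exceeds a fixed power greater than one of the usual accelerated cost. At the usual cost, the method reaches $O(Lh\log(2n\kappa))$. It uses no function values and tolerates errors of size $Lh$ in every gradient component.

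**Keywords** Bound-constrained optimization · Reduced gradient · Finite precision · Limit accuracy · Complexity analysis

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbf x:=[\underline x,\overline x]\subset\mathbb R^n, \tag{1.1}$$

where the box $\mathbf x$ is bounded and has nonempty interior, and $f$ has a Lipschitz continuous **gradient** $g$. We impose the restriction that every computer imposes: the points at which $f$ is evaluated, and the point returned, must be **representable**.

### 1.1 Related Work

Kimiaei [12] argues that a complexity bound should use a critical measure that remains meaningful in finite precision. Cancellation can make the computed projected gradient vanish far from any minimizer. He therefore adopts the reduced gradient of Neumaier and Azmi [15], measured in the maximum norm. This norm is also used in the stopping test of [5]. The analysis in [12] treats the iterates as real vectors. It leaves open how small the measure can be made at representable points, and at what cost.

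Three lines of work are close to this question:

- **Exact arithmetic.** Accelerated methods [3,14] converge at the optimal rate [8] for smooth strongly convex problems. There is no floor on the accuracy in this model.
- **Inexact oracles.** Devolder et al. [7] show that oracle errors must accumulate in the function values of accelerated methods. Hamadouche et al. [10] analyze proximal gradient methods with computational errors, Mohammadi et al. [13] study noise amplification, and Berahas et al. [4] treat noisy oracles in smooth optimization. The lower bound in [7] requires an adversary who corrupts the answers. In our lower bound all answers are exact.
- **Dry friction.** Adly and Attouch [2] and Adly [1] add a nonsmooth penalty on the step to inertial methods, which then stop at approximate critical points. We use such a term to absorb rounding errors.

Our proofs borrow several further ideas. The upper bound uses the recursion of Beck and Teboulle [3] and a penalized gap in the spirit of Ekeland [9]. The lower bound uses the product form of the chains of Carmon et al. [6], random hiding as in Woodworth and Srebro [18], the interpolation condition of Taylor et al. [17], and the weak-type maximal inequality [16]. We know of no earlier result showing that an efficient method must lose an unbounded factor against the best representable point in this measure.

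### 1.2 The Reduced Gradient

The **reduced gradient** at $x\in\mathbf x$ has the components

$$g_i^{\rm red}(x):=\begin{cases}\min(0,g_i(x))&\text{if }x_i=\underline x_i,\\ \max(0,g_i(x))&\text{if }x_i=\overline x_i,\\ g_i(x)&\text{otherwise.}\end{cases}$$

Every vector $\nu$ in the normal cone of $\mathbf x$ at $x$ satisfies

$$|g_i^{\rm red}(x)|\le|g_i(x)+\nu_i|\quad\text{for all }i. \tag{1.2}$$

We write $\|\cdot\|$ for the Euclidean norm, $\pi$ for the projection onto $\mathbf x$, and $\log$ for the natural logarithm.

### 1.3 Overview of the New Results

Let $h$ be the grid spacing, $L$ the Lipschitz constant of $g$, and $\kappa$ the condition number.

- **Lower bound (Theorem 5.5).** On the grid $h\{-M,\dots,M\}^n$, every randomized method with fewer than $T$ evaluations leaves, in the worst case, a reduced gradient of order at least
$$Lh\,\min\{M,\;1+\log n/\log T\}.$$
This holds for each fixed $\kappa>1$, even with exact derivatives of all orders.
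- **Upper bound (Theorem 5.2).** For strongly convex $f$ and any integer $m\ge2$, a deterministic method reaches $O(Lh(1+\log(n\kappa)/\log m))$ with at most $O(m)$ times the usual accelerated cost. A version holds for merely convex $f$.
- **Limit accuracy (Corollary 5.6).** The two bounds match for $2\le\kappa<\infty$ and $M\ge1+\log_2n$, once $T$ exceeds a fixed power greater than one of the accelerated cost.

Section 2 fixes the model and proves an interpolation result. Section 3 analyzes one rounded step, and Sect. 4 gives the algorithm. Both bounds are proved in Sect. 5. Implementation is discussed in Sect. 6, and Sect. 7 concludes.

## 2 Complexity

### 2.1 Known Complexity

Let $Q:=\|\overline x-\underline x\|_\infty/h$ be the width of the box in units of $h$. With real arguments, a restarted accelerated method achieves $\|g^{\rm red}\|_\infty\le Lh$ within $O(\sqrt\kappa\log(2nQ))$ gradient evaluations. Rounding its output can move it by a distance of order $h\sqrt n$. Lipschitz continuity then guarantees only $\|g^{\rm red}\|_\infty=O(Lh\sqrt n)$.

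On the other hand, Proposition 2.1 below shows that a grid point with $\|g^{\rm red}\|_\infty\le Lh/2$ exists. Our task is to locate the attainable accuracy between these two values.

### 2.2 Some Auxiliary Results

**Assumption on the problem:**

**(A1)** On $\mathbf x$, the gradient satisfies $\|g(x)-g(y)\|\le L\|x-y\|$, and $f-\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le L$. We put $\kappa:=L/\mu\in[1,\infty]$.

**Assumptions on the arithmetic:**

**(A2)** The representable points form a **grid** $X=X_1\times\dots\times X_n$. Each $X_i\subset[\underline x_i,\overline x_i]$ is finite, contains both bounds, and has gaps at most $h$. Moreover, $Q\ge1$.

**(A3)** A call at $y\in X$ returns a vector $\tilde g(y)$ with $\|\tilde g(y)-g(y)\|_\infty\le Lh$.

The floating-point numbers in a box with floating-point bounds satisfy (A2). The lower bound uses the **uniform grid**

$$X=h\{-M,\dots,M\}^n,\qquad\mathbf x=[-Mh,Mh]^n, \tag{2.1}$$

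where $M\ge1$ is an integer. Up to a translation, the binary floating-point numbers with $p$ significant bits in $[1,2]^n$ form this grid, with $h=2^{1-p}$ and $M=2^{p-2}$.

For the lower bound we allow much more than (A3). A **grid method** may be randomized and may use unlimited memory and exact real arithmetic. A call at $y\in X$ tells it $f$ exactly in an arbitrarily small neighborhood of $y$, and hence all derivatives that exist at $y$. It must return a point of $X$.

**Proposition 2.1** *Under (A1) and (A2), each minimizer $x$ of $f$ over $X$ satisfies $\|g^{\rm red}(x)\|_\infty\le Lh/2$.*

*Proof* If $g_i^{\rm red}(x)\ne0$, then $x_i$ can move downhill to the next point of $X_i$, at some distance $0<t\le h$. Minimality gives $0\le-|g_i(x)|t+Lt^2/2$. ∎

The next result turns a possibly nonconvex function into a well-conditioned convex one without changing its values and gradients on the grid. It is an explicit form of the interpolation theorem in [17].

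**Proposition 2.2** *Let $X\subset\mathbb Z^n$ be finite and $0<\alpha<1$. Suppose that $\Psi\in C^1(\mathbb R^n)$ satisfies*

$$\|\nabla\Psi(x+td)-\nabla\Psi(x)\|\le\tfrac\alpha8\|d\|\quad\text{for all }x\in\mathbb R^n,\ d\in\mathbb Z^n,\ t\in[0,1]. \tag{2.2}$$

*Put $F:=\frac12\|\cdot\|^2-\Psi$. Then there is a function $f$ satisfying (A1) on $\mathbb R^n$, with $L=1+\alpha$ and $\mu=1-\alpha$, such that near each $x\in X$,*

$$f(z)=F(x)+\langle\nabla F(x),z-x\rangle+\tfrac{1-\alpha}2\|z-x\|^2. \tag{2.3}$$

*Proof* Put $\varphi:=\frac\alpha2\|\cdot\|^2-\Psi$ and $p_x:=\nabla\varphi(x)$. For distinct $x,x'\in X$ and $d=x-x'$, condition (2.2) gives

$$\varphi(x)-\varphi(x')-\langle p_{x'},d\rangle\ge\tfrac{3\alpha}8\|d\|^2>\tfrac{81\alpha}{256}\|d\|^2\ge\tfrac1{4\alpha}\|p_x-p_{x'}\|^2. \tag{2.4}$$

Define

$$\ell_x(y):=\varphi(x)+\langle p_x,y-x\rangle+\tfrac1{4\alpha}\|p_x\|^2,\qquad\tilde\varphi(z):=\min_y\Big\{\max_{x\in X}\ell_x(y)+\alpha\|y-z\|^2\Big\}.$$

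As a Moreau envelope, $\tilde\varphi$ is convex with a $2\alpha$-Lipschitz gradient. At $y=x-p_x/(2\alpha)$, the difference $\ell_x(y)-\ell_{x'}(y)$ equals the first expression in (2.4) minus the last. So $\ell_x$ is the only maximal piece near this point.

For $z$ near $x$, the minimum is therefore attained at $z-p_x/(2\alpha)$, and $\tilde\varphi(z)=\varphi(x)+\langle p_x,z-x\rangle$. Take $f:=\tilde\varphi+\frac{1-\alpha}2\|\cdot\|^2$. ∎

## 3 Enforcing a Decrease on the Grid

From here to the end of Sect. 5.1, we assume (A1)–(A3) and divide $f$ by $L$, so that $L=1$.

Progress is measured by the **excess** at level $\lambda\ge0$,

$$\Gamma_\lambda(x):=\max_{z\in\mathbf x}\{f(x)-f(z)-\lambda\|z-x\|_1\}\ge0.$$

In particular, $\Gamma_0(x)=f(x)-\min_{\mathbf x}f$.

For $x\in X$ and $w\in\mathbf x$, define ${\rm rd}_x(w)\in X$ by **rounding towards $x$**. Its $i$th component is the point of $X_i$ that is closest to $w_i$ among those between $x_i$ and $w_i$, endpoints included.

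Given a **center** $c\in X$ and a level $\lambda$, put

$$\psi(z):=\lambda\|z-c\|_1\ \text{ on }\mathbf x,\qquad\psi:=\infty\ \text{ outside }\mathbf x,\qquad\Phi:=f+\psi.$$

For $x,y\in X$, the **rounded step** is $S_{c,\lambda}(x,y):={\rm rd}_x(w)$, where

$$w:=\operatorname*{argmin}_z\Big\{\langle\tilde g(y),z\rangle+\tfrac12\|z-y\|^2+\psi(z)+2h\|z-x\|_1\Big\}. \tag{3.1}$$

**Proposition 3.1** *For $x^+=S_{c,\lambda}(x,y)$ there are $\nu\in\partial\psi(x^+)$ and $e\in\mathbb R^n$ with*

$$g(y)+\nu=y-x^+-e,\qquad\|e\|_\infty\le4h,\qquad\langle e,x^+-x\rangle\ge h\|x^+-x\|_1. \tag{3.2}$$

*Moreover, for all $u\in\mathbf x$,*

$$\Phi(x^+)\le\Phi(u)+\tfrac12\|y-u\|^2-\tfrac12\|x^+-u\|^2-\langle e,x^+-u\rangle. \tag{3.3}$$

*Proof* Optimality in (3.1) gives $\tilde g(y)+w-y+\nu+2hs=0$, where $\nu\in\partial\psi(w)$ and $s$ is a subgradient of $\|\cdot-x\|_1$ at $w$.

The function $\psi$ is separable, and its $i$th term is affine between consecutive points of $X_i$. If $w_i\in X_i$, then $x_i^+=w_i$. Otherwise $\nu_i$ is the slope on an interval that has $x_i^+$ as an endpoint. Hence $\nu\in\partial\psi(x^+)$.

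Put $e:=(w-x^+)+2hs+(\tilde g(y)-g(y))$. The first two relations in (3.2) follow. If $x_i^+\ne x_i$, then $s_i$ is the sign of $x_i^+-x_i$, and $s_i(w_i-x_i^+)\ge0$. Thus $s_ie_i\ge h$, which gives the third relation.

Smoothness and convexity yield

$$\Phi(x^+)\le\Phi(u)+\langle g(y)+\nu,x^+-u\rangle+\tfrac12\|x^+-y\|^2.$$

Substituting the first relation in (3.2) gives (3.3). ∎

**Corollary 3.2** *The point $x^+=S_{c,\lambda}(c,c)$ satisfies $f(x^+)\le f(c)$ and*

$$\|g^{\rm red}(x^+)\|_\infty\le\lambda+4h+\sqrt{8\Gamma_\lambda(c)}. \tag{3.4}$$

*If $\lambda=0$, then also $\Gamma_0(x^+)\le5nQ^2h^2$.*

*Proof* With $u=c$, (3.2) and (3.3) give $\frac12\|x^+-c\|^2\le\Phi(c)-\Phi(x^+)\le\Gamma_\lambda(c)$. In particular, $f(x^+)\le f(c)$.

Write $\nu=\nu'+\nu''$, with $\|\nu'\|_\infty\le\lambda$ and $\nu''$ normal to $\mathbf x$ at $x^+$. Then

$$g(x^+)+\nu''=\big(g(x^+)-g(c)\big)+(c-x^+)-e-\nu',$$

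and (1.2) gives (3.4). For $\lambda=0$, take for $u$ a minimizer of $f$. Then (3.3) gives $\Gamma_0(x^+)\le\frac12nQ^2h^2+4nQh^2\le5nQ^2h^2$. ∎

## 4 The Rounded Accelerated Algorithm

Put

$$\bar\kappa:=\min\{\kappa,Q\},\qquad N:=\lceil4\sqrt{\bar\kappa}\,\rceil,\qquad t_0:=1,\qquad t_{k+1}:=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big).$$

Then $t_k$ is increasing, $(k+2)/2\le t_k\le k+1$, and $t_{k+1}^2-t_{k+1}=t_k^2$. Consequently $\sum_{k<N}t_k=t_{N-1}^2$.

An **epoch** with center $c$ and level $\lambda$ starts from $x^0=y^0=c$. For $k=0,\dots,N-1$ it computes

$$x^{k+1}:=S_{c,\lambda}(x^k,y^k),\qquad v^{k+1}:=x^{k+1}-x^k,$$

$$y^{k+1}:={\rm rd}_{x^{k+1}}\Big(\pi\Big[x^{k+1}+\frac{t_k-1}{t_{k+1}}\,v^{k+1}\Big]\Big).$$

It returns the **end point** $c^+:=x^N$ and the **dissipation**

$$W:=\sum_{k=1}^N\Big(h\|v^k\|_1+\frac1{2N}\|v^k\|^2\Big).$$

The dissipation depends only on the steps. It takes the place of differences of function values, which suffer from cancellation. We call the resulting method **BCRAG**.

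---

**Algorithm 1** BCRAG, a bound-constrained rounded accelerated gradient method

**Purpose:** Find a point of $X$ with a small reduced gradient for (1.1).

**Input:** $x^{\rm init}\in X$ and the constants in (A1)–(A3).

**Output:** $x^{\rm best}\in X$.

**Tuning parameter:** An integer $m\ge2$. Put $E:=\lceil33\log(5Q^2)\rceil$ and $J:=\lceil\log(73n\bar\kappa)/\log m\rceil$.

1. Set $\lambda:=0$ and $c:=S_{x^{\rm init},0}(x^{\rm init},x^{\rm init})$.
2. Repeat $E$ times: replace $c$ by the end point of the epoch with center $c$ and level $0$.
3. Perform $J$ **rounds**, each as follows.
   - Run $16m$ epochs at level $\lambda$. The first has center $c$, and each later one is centered at the preceding end point.
   - Replace $c$ by the end point of an epoch with the smallest dissipation.
   - Replace $\lambda$ by $\lambda+6h$.
4. Return $x^{\rm best}:=S_{c,\lambda}(c,c)$.

---

## 5 Complexity Analysis and Limit Accuracy

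### 5.1 The Upper Bound

The dissipation is a lower bound for the progress made in an epoch. Up to a factor, it is also an upper bound for the excess that remains at a slightly higher level.

**Proposition 5.1** *Each epoch satisfies*

$$W\le f(c)-f(c^+)-\lambda\|c^+-c\|_1, \tag{5.1}$$

$$\Gamma_{\lambda+6h}(c^+)\le16W. \tag{5.2}$$

*Proof* Taking $u=x^k$ in (3.3) gives

$$\Phi(x^{k+1})+\tfrac12\|v^{k+1}\|^2+h\|v^{k+1}\|_1\le\Phi(x^k)+\tfrac12\|y^k-x^k\|^2.$$

We have $y^0=x^0$. For $1\le k<N$, projection and rounding only shorten the extrapolation, so

$$\|y^k-x^k\|\le(1-1/t_k)\|v^k\|\le(1-1/N)\|v^k\|.$$

Summation proves (5.1).

To prove (5.2), fix $x^\circ\in\mathbf x$ and put

$$z^0:=c,\qquad z^{k+1}:=x^k+t_kv^{k+1},\qquad\tilde z^k:=x^k+t_k(y^k-x^k).$$

Then $y^k$ is obtained by projecting and rounding $p:=x^k+(z^k-x^k)/t_k$. We claim that

$$\|\tilde z^k-x^\circ\|^2\le\|z^k-x^\circ\|^2+2ht_k\|x^k-x^\circ\|_1. \tag{5.3}$$

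We check this componentwise.

Case 1: $p_i$ violates a bound, say $p_i>\overline x_i$. Then $y_i^k=\overline x_i$ and $x_i^\circ\le\overline x_i\le\tilde z_i^k\le z_i^k$. So $|\tilde z_i^k-x_i^\circ|\le|z_i^k-x_i^\circ|$.

Case 2: $p_i$ is feasible. Then $\tilde z_i^k$ lies between $x_i^k$ and $z_i^k$, and $|\tilde z_i^k-z_i^k|\le ht_k$. Hence

$$(\tilde z_i^k-x_i^\circ)^2-(z_i^k-x_i^\circ)^2\le2(\tilde z_i^k-z_i^k)(x_i^k-x_i^\circ)\le2ht_k|x_i^k-x_i^\circ|.$$

This proves (5.3).

Now apply (3.3) with $u=x^k+(x^\circ-x^k)/t_k$. Here

$$y^k-u=\frac{\tilde z^k-x^\circ}{t_k},\qquad x^{k+1}-u=\frac{z^{k+1}-x^\circ}{t_k}=v^{k+1}+\frac{x^k-x^\circ}{t_k}.$$

Put $\delta_k:=\Phi(x^k)-\Phi(x^\circ)$. Convexity of $\Phi$, (3.2) and (5.3) give

$$t_k^2\delta_{k+1}\le(t_k^2-t_k)\delta_k+\tfrac12\|z^k-x^\circ\|^2-\tfrac12\|z^{k+1}-x^\circ\|^2+5ht_k\|x^k-x^\circ\|_1.$$

Summing and dividing by $t_{N-1}^2$, we obtain

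$$\delta_N\le\frac{2\|c-x^\circ\|^2}{N^2}+5h\max_{k<N}\|x^k-x^\circ\|_1. \tag{5.4}$$

Choose $x^\circ$ to attain the maximum in $G:=\Gamma_{\lambda+6h}(c^+)$, and put $d:=x^\circ-c^+$. The triangle inequality gives $\delta_N\ge G+6h\|d\|_1$. Moreover,

$$\|x^k-x^\circ\|_1\le\|d\|_1+\sum_j\|v^j\|_1,\qquad\|c-x^\circ\|^2\le2\|d\|^2+2N\sum_j\|v^j\|^2.$$

Since $N^2\ge16\bar\kappa$, (5.4) becomes

$$G+h\|d\|_1\le\frac{\|d\|^2}{4\bar\kappa}+8W.$$

If $\bar\kappa=\kappa$, strong convexity of $f+(\lambda+6h)\|\cdot-c^+\|_1$ gives $\|d\|^2\le2\kappa G$. If $\bar\kappa=Q$, then $\|d\|^2\le Qh\|d\|_1$. In either case $G\le16W$. ∎

**Theorem 5.2** *Suppose that (A1)–(A3) hold, and let $m\ge2$ be an integer. Then BCRAG makes*

$$2+N(E+16mJ)=O\Big(\sqrt{\bar\kappa}\,\big(\log(2Q)+mJ\big)\Big)$$

*calls, all at points of $X$. Its output satisfies $f(x^{\rm best})\le f(x^{\rm init})$ and*

$$\|g^{\rm red}(x^{\rm best})\|_\infty\le(6J+7)Lh,\qquad J=\Big\lceil\frac{\log(73n\bar\kappa)}{\log m}\Big\rceil.$$

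*Proof* The count is immediate, and the decrease of $f$ follows from Corollary 3.2 and (5.1). As before, let $L=1$.

Consider an epoch in line 2. Put $G:=\Gamma_0(c)$ and $G^+:=\Gamma_0(c^+)$, and let $x^*$ minimize $f$ over $\mathbf x$. By Proposition 5.1,

$$W\le G-G^+,\qquad G^+\le16W+6h\|c^+-x^*\|_1.$$

If $\bar\kappa=Q$, the last term is at most $6nQh^2$. If $\bar\kappa=\kappa$, it is at most $6h\sqrt{2n\kappa G^+}\le G^+/2+36n\kappa h^2$. In both cases $G^+\le32W+72n\bar\kappa h^2$, and therefore

$$G^+-72n\bar\kappa h^2\le\tfrac{32}{33}\big(G-72n\bar\kappa h^2\big).$$

Line 1 gives $\Gamma_0(c)\le5nQ^2h^2$. Hence $\Gamma_0(c)\le73n\bar\kappa h^2$ after line 2.

Next consider a round that starts at $c$. Summing (5.1) and using the triangle inequality shows that its dissipations add up to at most $\Gamma_\lambda(c)$. The smallest is at most $\Gamma_\lambda(c)/(16m)$. By (5.2), the selected end point $c'$ satisfies

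$$\Gamma_{\lambda+6h}(c')\le\Gamma_\lambda(c)/m.$$

After $J$ rounds, $\lambda=6Jh$ and $\Gamma_\lambda(c)\le h^2$. Now apply (3.4). ∎

For $m=2$, the method reaches $O(Lh\log(2n\bar\kappa))$ within $O(\sqrt{\bar\kappa}\log(2nQ))$ calls. This is the cost quoted in Sect. 2.1 for real arguments.

### 5.2 A Family of Hard Problems

We now show that the growth of the level from round to round cannot be avoided. In this subsection $h=1$.

The construction uses chains of hidden blocks of variables. Raising the mean of a block by $2\theta$ switches on a force $4\theta$ on the next block. Each block contains a chain of its own, so the forces add up along nested blocks.

Such a switch makes the function nonconvex. On the grid, however, changing a mean by $\theta$ requires a change of root mean square size at least $\sqrt\theta$. For small $\theta$, the grid therefore sees the switch as a weak coupling, and Proposition 2.2 applies.

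Fix integers $T\ge2$, $H\ge1$ and $K\ge2$ with $n\ge(KT)^{2H}$, and a number $0<\theta<1$.

**Blocks.** A **word** is a sequence $a$ of length $|a|\le H$ with letters in $\{1,\dots,T\}$. Put $n_a:=(KT)^{2H-|a|}$ and $B_\emptyset:=\{1,\dots,n_\emptyset\}$. For $|a|<H$ and $t=1,\dots,T$, define the **pool**

$$P_{at}:=B_a\setminus\bigcup_{t'<t}B_{at'},$$

and let the **block** $B_{at}$ be a uniformly random subset of $P_{at}$ of size $n_{at}$. Any two blocks are nested or disjoint, and

$$|P_{at}|\ge\frac{n_a}2,\qquad\frac{n_{at}}{|P_{at}|}\le\frac2{KT},\qquad\sum_{b:\,B_b\subseteq B_a}n_b\le2n_a. \tag{5.5}$$

Write ${\rm av}(x;B)$ for the mean of the components $x_i$ with $i\in B$, and $1_B$ for the indicator vector of $B$. For $a\ne\emptyset$, put

$$s_a(x):={\rm av}(x;B_a)-{\rm av}(x;P_a),\qquad q_a:=n_a\nabla s_a=1_{B_a}-\frac{n_a}{|P_a|}1_{P_a}.$$

The vector $q_a$ is supported in $P_a$, has sum zero, and satisfies $\|q_a\|^2\le n_a$. It is constant on $B_b$ unless $b$ is a proper prefix of $a$. Also, $q_{at}$ is constant on $P_{at'}$ for $t'>t$. Hence the vectors $q_a$ are mutually orthogonal.

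**Predecessors.** If $a$ has a letter other than 1, define $a^-$ by deleting the trailing ones and then lowering the last letter by one. Otherwise $a^-$ is undefined. The words $b$ with $b^-=at$ are those of the form $a(t+1)1\cdots1$, with zero or more ones. So, for every nonempty word $a$,

$$\sum_{b:\,b^-=a}n_b\le2n_a. \tag{5.6}$$

**The function.** Fix nondecreasing, nonnegative $C^2$ functions $\rho$ and $\chi$ that are bounded together with their first two derivatives and satisfy

$$\rho=0\text{ on }(-\infty,1],\qquad\rho=1\text{ on }[2,\infty),\qquad\chi'=4\text{ on }[-2,2].$$

Put $\rho_a(x):=\rho(s_{a^-}(x)/\theta)$, with $\rho_a:=1$ if $a^-$ is undefined. Define

$$\Psi_0(x):=\theta^2\sum_{a\ne\emptyset}n_a\,\rho_a(x)\,\chi\big(s_a(x)/\theta\big). \tag{5.7}$$

Then $\nabla\Psi_0=\theta\sum_{a\ne\emptyset}\omega_aq_a$, where

$$\omega_a=\rho_a\,\chi'(s_a/\theta)+\rho'(s_a/\theta)\sum_{b:\,b^-=a}\frac{n_b}{n_a}\,\chi(s_b/\theta). \tag{5.8}$$

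Both terms in (5.8) are nonnegative. By (5.6), $\omega_a\le C_1$ for an absolute constant $C_1$.

**Proposition 5.3** *There is an absolute constant $C_2$ such that, for every choice of the blocks and all $x,d\in\mathbb R^n$,*

$$\|\nabla\Psi_0(x)\|_\infty\le C_1\theta H,\qquad\|\nabla\Psi_0(x+d)-\nabla\Psi_0(x)\|^2\le C_2\,\theta\,\|d\|_1.$$

*Proof* For each word length, an index $i$ lies in at most one block and at most $T$ pools. By (5.5), the words of that length contribute an amount in $[-2C_1\theta/K,\,C_1\theta]$ to the $i$th component of $\nabla\Psi_0$. This proves the first bound.

For the second bound, let $r>0$, and call a block $B$ heavy if ${\rm av}(|d|;B)>r/4$. If $|s_{at}(d)|>r$, then the mean of $|d|$ exceeds $r/2$ on $B_{at}$ or on $P_{at}$. By (5.5), $B_{at}$ or $B_a$ is heavy. The maximal heavy blocks are disjoint and have total size at most $4\|d\|_1/r$. Using (5.5) again,

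$$\sum_{a:\,|s_a(d)|>r}n_a\le8\|d\|_1/r.$$

Put $\xi_a:=\min\{1,|s_a(d)|/\theta\}$. Integration over $r$ gives

$$\sum_an_a\xi_a^2=\frac1{\theta^2}\int_0^\theta2r\sum_{a:\,|s_a(d)|>r}n_a\,dr\le\frac{16\|d\|_1}\theta. \tag{5.9}$$

The functions $\rho,\rho',\chi,\chi'$ are bounded and Lipschitz continuous. Hence, for an absolute constant $C$,

$$|\omega_a(x+d)-\omega_a(x)|\le C\Big(\xi_a+\xi_{a^-}+\sum_{b:\,b^-=a}\frac{n_b}{n_a}\xi_b\Big),$$

where $\xi_{a^-}:=0$ if $a^-$ is undefined. By (5.6) and the Cauchy–Schwarz inequality,

$$\sum_an_a\xi_{a^-}^2\le2\sum_an_a\xi_a^2,\qquad\sum_an_a\Big(\sum_{b:\,b^-=a}\frac{n_b}{n_a}\xi_b\Big)^2\le2\sum_an_a\xi_a^2.$$

Orthogonality of the $q_a$ now yields

$$\|\nabla\Psi_0(x+d)-\nabla\Psi_0(x)\|^2\le15C^2\theta^2\sum_an_a\xi_a^2,$$

and (5.9) completes the proof. ∎

The next result shows that the gradient is large as long as no chain has been completed.

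**Proposition 5.4** *Let $K\ge2C_1$. If $s_{aT}(x)<2\theta$ for all words $a$ with $|a|<H$, then*

$$\|x-\nabla\Psi_0(x)\|_\infty\ge\theta H/2.$$

*Proof* Put $R:=\nabla\Psi_0(x)-x$. Call a word $a$ enabled if $\rho_a(x)=1$. The empty word is enabled. Given an enabled word $a$ with $|a|<H$, we find an enabled word $at$ with

$${\rm av}(R;B_{at})\ge{\rm av}(R;B_a)+\theta. \tag{5.10}$$

Let $t$ be the least letter with $s_{at}(x)<2\theta$. If $t=1$, then $\rho_{at}=\rho_a$. If $t>1$, then $(at)^-=a(t-1)$ and $s_{a(t-1)}(x)\ge2\theta$. In both cases $at$ is enabled.

For $t'<t$, the mean of $x$ on $B_{at'}$ exceeds its mean on $P_{at'}$. Removing these blocks in turn can only lower the mean on the pool. Thus ${\rm av}(x;P_{at})\le{\rm av}(x;B_a)$. With $\beta:=s_{at}(x)/\theta<2$, this gives

$${\rm av}(x;B_{at})-{\rm av}(x;B_a)\le\theta\beta.$$

Next compare the means of $q_b$ on $B_{at}$ and on $B_a$. If $a$ is not a proper prefix of $b$, they agree, because $q_b$ is constant on $B_a$. If $a$ is a proper prefix of $b$, the mean on $B_a$ is zero. The mean on $B_{at}$ is then also zero, unless $b=at'$ with $t'\le t$. Therefore

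$${\rm av}(\nabla\Psi_0;B_{at})-{\rm av}(\nabla\Psi_0;B_a)=\theta\Big(\omega_{at}-\sum_{t'\le t}\omega_{at'}\frac{n_{at'}}{|P_{at'}|}\Big)\ge\theta\big(\chi'(\beta)-1\big).$$

Here we used (5.5), (5.8), $\rho_{at}(x)=1$ and $K\ge2C_1$.

So the mean of $R$ increases by at least $\theta(\chi'(\beta)-\beta-1)$. This is at least $\theta$, both for $-2\le\beta<2$ and for $\beta<-2$. This proves (5.10).

After $H$ steps, two means of $R$ differ by at least $\theta H$, and the claim follows. ∎

### 5.3 The Lower Bound

We use Hoeffding's inequality for sampling without replacement [11, Theorems 2 and 4]. If $\ell$ numbers are drawn from a finite list contained in an interval of length $D$, their mean exceeds the mean of the list by at least $\theta$ with probability at most $\exp(-2\ell\theta^2/D^2)$.

**Theorem 5.5** *Let $\kappa>1$. There is a constant $c_0>0$, depending only on $\min\{\kappa,2\}$, with the following property. Let $L,h>0$, and let $n,M\ge1$ and $T\ge2$ be integers. For every grid method that makes fewer than $T$ calls on the grid (2.1), there is a function $f$ satisfying (A1) with $\mu=L/\min\{\kappa,2\}$ for which the output $x$ satisfies*

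$$\|g^{\rm red}(x)\|_\infty\ge c_0\,Lh\,\min\Big\{M,\ 1+\frac{\log n}{\log T}\Big\}$$

*with probability at least $9/10$.*

*Proof* **Parameters.** Put $\kappa_0:=\min\{\kappa,2\}$ and $\alpha:=(\kappa_0-1)/(\kappa_0+1)$. By scaling, we may assume that $h=1$ and $L=1+\alpha$. Choose $\theta\in(0,1)$ and an integer $K$, depending only on $\alpha$, with

$$\sqrt{C_2\theta}+C_1\theta\le\alpha/8,\qquad K\ge\max\{2C_1,\,200/\theta^2\}.$$

Set

$$H:=\min\Big\{M,\ \Big\lfloor\frac{\log n}{2\log(KT)}\Big\rfloor\Big\}.$$

The minimum in the theorem is at most $H+1$ times a constant depending only on $K$. If $H=0$, the function $f(x)=\frac L2\sum_i(x_i-\frac12)^2$ proves the claim. So let $H\ge1$. It suffices to prove that $\|g^{\rm red}(x)\|_\infty\ge\theta H/2$ with probability at least $9/10$.

**The objective.** Define

$$\sigma(t):=\int_0^t\min\big\{1,\max\{0,\,2-|r|/H\}\big\}\,dr.$$

Then $\sigma(t)=t$ for $|t|\le H$, $|\sigma|\le3H/2$, $0\le\sigma'\le1$, and $\sigma'$ is $(1/H)$-Lipschitz. Apply $\sigma$ componentwise, and put $\Psi(x):=\Psi_0(\sigma(x))$.

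Every $d\in\mathbb Z^n$ satisfies $\|d\|_1\le\|d\|^2$. For such $d$ and $t\in[0,1]$, the chain rule and Proposition 5.3 give

$$\|\nabla\Psi(x+td)-\nabla\Psi(x)\|\le\sqrt{C_2\theta\|d\|_1}+C_1\theta\|d\|\le\tfrac\alpha8\|d\|.$$

Let $f$ be the function supplied by Proposition 2.2. It satisfies (A1) with the required constants. By (2.3), a call at $x\in X$ reveals only $\Psi(x)$ and $\nabla\Psi(x)$.

On $X$ we have $g(x)=x-\nabla\Psi(x)$ and $\|\nabla\Psi(x)\|_\infty\le H/2<M$. So $g_i(x)$ has the sign of $x_i$ whenever a bound is active. Hence $g^{\rm red}=g$ on $X$.

**The blocks stay hidden.** Fix the random seed of the method. We may assume that it makes exactly $T-1$ calls, at $x^1,\dots,x^{T-1}$, and returns $x^T$.

Let $\mathcal W_k$ be the set of words all of whose letters are at most $k$, so that $\mathcal W_0=\{\emptyset\}$. Define $\Psi^k$ like $\Psi$, but with the sum (5.7) restricted to $\mathcal W_k$. The set $\mathcal W_k$ is closed under taking prefixes and under lowering the last letter. Thus $\Psi^k$ depends only on the blocks indexed by $\mathcal W_k$.

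Consider a modified run in which the $k$th call is answered by (2.3) with $\Psi^k$ in place of $\Psi$. In this run, $x^k$ depends only on the blocks indexed by $\mathcal W_{k-1}$.

By the closure property, those blocks can be sampled before all others. For $a\notin\mathcal W_{k-1}$, the block $B_a$ is therefore uniformly distributed in $P_a$, given $P_a$ and those blocks. Since $n_a\ge(KT)^H\ge25H^3T/\theta^2$, Hoeffding's inequality gives

$$\Pr\big[s_a(\sigma(x^k))\ge\theta\big]\le\exp\Big(-\frac{2n_a\theta^2}{9H^2}\Big)\le e^{-5HT}.$$

There are at most $HT^{H+1}\le e^{3HT}$ pairs $(k,a)$. Hence, with probability at least $1-e^{-4}>9/10$,

$$s_a(\sigma(x^k))<\theta\quad\text{for all }1\le k\le T\text{ and all }a\notin\mathcal W_{k-1}. \tag{5.11}$$

Assume (5.11). If $a\notin\mathcal W_k$, then $a^-$ is defined and has a letter at least $k$, so $a^-\notin\mathcal W_{k-1}$. The term of $\Psi$ indexed by $a$ then vanishes near $x^k$. Thus $\Psi=\Psi^k$ near $x^k$. By induction on $k$, the modified run coincides with the true run.

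**The output.** Still assuming (5.11), we distinguish two cases.

Case 1: $\|x^T\|_\infty>H$. Then $\|g(x^T)\|_\infty\ge H/2$.

Case 2: $\|x^T\|_\infty\le H$. Then $\sigma(x^T)=x^T$ and $\nabla\Psi(x^T)=\nabla\Psi_0(x^T)$. No word ending in $T$ belongs to $\mathcal W_{T-1}$. So (5.11) and Proposition 5.4 give $\|g(x^T)\|_\infty\ge\theta H/2$.

For every seed, the bound thus holds with probability at least $9/10$ over the blocks. Averaging over the seed yields one choice of blocks for which it holds with probability at least $9/10$ over the seed. ∎

### 5.4 The Limit Accuracy

Fix the grid (2.1) and the constants $L$ and $\kappa$. The **limit accuracy** $\varepsilon^*(T)$ is the infimum of all $\varepsilon$ with the following property: some grid method with fewer than $T$ calls achieves $\|g^{\rm red}\|_\infty\le\varepsilon$, with probability at least $1/2$, for each $f$ satisfying (A1).

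**Corollary 5.6** *There are absolute constants $c_0,C>0$ such that the following hold whenever $2\le\kappa<\infty$ and $M\ge1+\log_2n$.*

*(i) If $0<\eta\le1$ and $T\ge C\big(\sqrt\kappa\,\log(2nM\kappa)\big)^{1+\eta}$, then*

$$c_0\,Lh\Big(1+\frac{\log n}{\log T}\Big)\le\varepsilon^*(T)\le\frac C\eta\,Lh\Big(1+\frac{\log n}{\log T}\Big).$$

*(ii) If $T\ge2$ and $\varepsilon^*(T)\le\tau Lh$, then $T\ge n^{c_0/\tau}$. Conversely, for $\tau\ge13$, BCRAG reaches the accuracy $\tau Lh$ within*

$$C\sqrt\kappa\,\Big(\log(2M)+(73n\kappa)^{19/\tau}\log(2n\kappa)\Big)$$

*calls.*

*Proof* Since $M\ge1+\log n/\log T$, both lower bounds follow from Theorem 5.5.

For the upper bound in (i), put $A:=\sqrt\kappa\log(2nM\kappa)$ and $m:=\lceil T^{\eta/2}\rceil$. For $C\ge1$, the hypothesis gives $A\le C^{-1/2}T^{1-\eta/2}$. By Theorem 5.2, the number of calls is $O(mA)$, which is less than $T$ if $C$ is large. Since $\kappa\le A^2\le T^2$,

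$$J\le1+\frac{2\log(73n\kappa)}{\eta\log T}=O\Big(\frac1\eta\Big(1+\frac{\log n}{\log T}\Big)\Big).$$

For the upper bound in (ii), put $J_0:=\lfloor(\tau-7)/6\rfloor$, which is at least $\tau/19$, and take $m:=\lceil(73n\kappa)^{1/J_0}\rceil$. Then $J\le J_0$ and $J=O(\log(2n\kappa))$, so Theorem 5.2 applies. ∎

## 6 Some Implementation Details

The subproblem (3.1) splits into $n$ scalar piecewise quadratic problems, with breakpoints at $c_i$ and $x_i$. Each step therefore costs one gradient and $O(n)$ further operations, counting a rounding as one operation.

All points carried from one step to the next lie in $X$, so no copy of the iterate in higher precision is needed. The analysis does assume that the scalar operations inside a step, and those that form $W$, are exact.

With $L=1$, a variable with $x_i=y_i=c_i$ does not move unless $|\tilde g_i(y)|>\lambda+2h$. The level $\lambda$ thus acts as a threshold for freeing variables, in the spirit of the rules against zigzagging in [12,15]. Theorem 5.5 shows that no freeing rule, trust region or Hessian information can keep the worst-case final accuracy at a fixed multiple of $Lh$ with $n^{o(1)}$ evaluations.

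The constants have not been optimized. The lower bound describes the growth with $n$ and does not predict the behavior at practical dimensions. No numerical experiments are reported.

## 7 Conclusion

This paper studied how small the maximum norm of the reduced gradient can be made when only representable points may be used. For smooth strongly convex problems on a uniform grid with $M\ge1+\log_2n$,

- a grid point of accuracy $Lh/2$ always exists;
- reaching the accuracy $\tau Lh$ requires $n^{\Omega(1/\tau)}$ evaluations in the worst case, even for condition number 2, randomized methods and exact derivatives of all orders;
- the best accuracy after $T$ evaluations is of order $Lh(1+\log n/\log T)$ in the range of Corollary 5.6(i), and a deterministic method with inexact gradients attains it.

Three questions remain open. We have not determined the exact constant in the exponent of $n$. For large $\kappa$, the bounds do not match when $T$ is very close to the accelerated cost. Finally, our hard functions are not quadratic, so the limit accuracy for bound-constrained least-squares problems may be smaller.
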